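# Finding the Hidden Centers of a Lazy Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hidden centers problem of Ergün, Kumar and Rubinfeld, a learner sees the endpoints of $l$-step random walks started from $k$ unknown nodes of a known graph. Their linear algebra algorithm identifies these nodes from a sample whose size depends on a condition number. We determine how far this can be improved for lazy walks of fixed degree $d\ge3$. On every undirected graph of maximum degree $d$, identifying the centers requires $k^{-O(1)}\binom{l+j}{j}$ samples, where $j=\log_{d-1}k-O(1)$, even when all centers have weight above $1/(2k)$. We match this quasi-polynomial bound, up to polynomial factors, with an efficient algorithm on the regular tree. By exhaustive search we also match it on almost every $d$-regular graph, for $k$ up to a small power of the number of nodes and $l$ up to $1-\eta$ times the mixing time, for any fixed $\eta>0$. On the tree, for $d\ge4$ and infinitely many $k$, we obtain the exact exponent of $l$.

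## 1 INTRODUCTION

In this paper we ask how many samples are needed to find where a random walk started. We work in the model of Ergün, Kumar and Rubinfeld [6]. An unknown distribution is supported on at most $k$ nodes of a known $N$-node graph. These nodes are the *centers*, and each has weight greater than $\alpha$. A sample is the endpoint of a walk of length $l$ from a random center.

Section 6 of [6] finds the centers by inverting $P^l$, where $P$ is the transition matrix. The sample size is polynomial in $N$, $1/\alpha$ and the condition number of $P^l$. For very large graphs, a "$k$-center condition number" takes its place, and the example offered is the class of acyclic graphs with self-loops. The size of these condition numbers is left open.

We consider *lazy* walks, whose self-loop probabilities are bounded away from 0 and 1. For these the condition number of $P^l$ is always exponential in $l$. Since there are few centers, one might still hope that on a good graph, such as an expander, a better algorithm needs only $\mathrm{poly}(k,l,1/\alpha)$ samples.

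We first show that this is impossible. Fix $d\ge3$ and let $\alpha\le1/(2k)$. For every lazy walk on every undirected graph of maximum degree $d$, finding the centers takes at least

$$k^{-O(1)}\binom{l+j}{j}\quad\text{samples},\qquad j=\log_{d-1}k-O(1).$$

For $l=k$ this is $k^{\Omega(\log k)}$. A similar bound holds for lazy walks on directed graphs of bounded outdegree, including acyclic graphs with self-loops.

Next we show that this bound is the right one. On the $d$-regular tree, we find the centers from $\mathrm{poly}(k/\alpha)\binom{l+j}{j}$ samples, where $j\le\log_{d-1}k+1$. The running time is polynomial in the size of the sample, and the centers need not be separated. The same sample bound holds on finite regular graphs of girth greater than $(6l+1)k$. For many $k$ the two values of $j$ coincide. For example, on the 10-regular tree with $101\le k\le647$ and fixed $\alpha\le1/(2k)$, the sample complexity is $\Theta(l^2)$.

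Finally we treat walks that are long enough to go around cycles. On almost every $d$-regular graph, the lower bound is attained up to a factor $\mathrm{poly}(k,1/\alpha,\log N)$. This holds for every placement of the centers, for $k$ up to a small power of $N$, and for $l$ up to $1-\eta$ times the mixing time. The algorithm here is an exhaustive search.

All of these bounds concern identifying the centers, as the linear algebra algorithms of [6] do. Merely approximating the output distribution to a fixed accuracy takes only $\mathrm{poly}(k,\log N)$ samples, by standard hypothesis selection.

### 1.1 RELATED PROBLEMS

**Hamming Ball Distributions.** Finding the centers of the Hamming ball distributions of Kearns *et al.* [9] is now called noisy population recovery. For constant noise, Wigderson and Yehudayoff [14] gave an algorithm quasi-polynomial in $k$, and De, Saks and Tang [4] gave a polynomial one. De, O'Donnell and Servedio [3] proved sharp bounds when the number of centers is unrestricted. These results use the product structure of the cube.

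**Mixtures on the Line.** A long walk on a path produces approximately a mixture of Gaussians. Recovering the components of such a mixture takes a number of samples exponential in $k$ [11]. Our lower bound also cancels low-order terms, but it does so in the number of moves of the walk, so it applies to every graph.

**Sources of Diffusions.** Pena, Bresson and Vandergheynst [12] locate sparse heat sources on a graph by $\ell_1$ regularization. Recovery guarantees under a separation condition and a limit on the diffusion time appear in [15]. Goenka, Keevash and Przybyłowski [8] locate the start of one walk from its trace. We know of no earlier bound of order $l^{\log k}$, upper or lower, for hidden centers on bounded-degree graphs.

**Techniques.** The decay of $(I-P)P^l$ for lazy $P$ is classical [7]. The eigenfunctions on the tree that we use are also classical, and Picardello and Woess [13] study their derivatives with respect to the eigenvalue. Passing information inward from a boundary is a form of unique continuation, as used in inverse problems on graphs [1]. Our recursion has logarithmic depth because it always enters the smallest branch, an idea that also underlies partial identification in [14]. The exposure argument for random regular graphs follows Lubetzky and Sly [10].

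## 2 PRELIMINARIES

Throughout, $d\ge3$ and $0<\gamma\le1/2$ are fixed, and $j,l\ge1$ are integers. We write

$$q=d-1,\qquad \mu=\frac{1-\gamma}{d},\qquad \sigma=\mu(q-1),\qquad M=\binom{l+j}{j}.$$

We have $(1+l/j)^j\le M\le e^j(1+l/j)^j$. The letters $c,C$ denote positive constants that depend only on $d$ and $\gamma$ and may change from line to line. The indicator vector of a node $u$ is $e_u$.

For distributions $D_0,D_1$, let $\chi^2(D_0\|D_1)=\sum_y(D_0(y)-D_1(y))^2/D_1(y)$. We use two standard facts. The first follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$. The second describes the median-of-means estimator.

**Fact 1** *A test that distinguishes $D_0$ from $D_1$, with error at most $1/3$ under each, uses at least $2/(9\chi^2(D_0\|D_1))$ samples.*

**Fact 2** *If $\mathrm E f^2\le Q$, where $Q\ge1$, then $\mathrm Ef$ can be estimated within $\epsilon\le1$, with probability $1-\delta$, from $O(Q\epsilon^{-2}\log(2/\delta))$ samples.*

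## 3 THE CENTER RECOVERY PROBLEM

**Lazy Walks.** We write $P(u,y)$ for the probability of a step from $u$ to $y$, so distributions are row vectors. The walk is $X_0,X_1,\dots$, and $\mathrm E_u$ denotes expectation when $X_0=u$.

**Definition 3** *A walk is $\gamma$-lazy if $\gamma\le P(u,u)\le1-\gamma$ for all $u$. The* standard walk *on a $d$-regular graph stays in place with probability $\gamma$ and moves to each neighbor with probability $\mu$.*

The choice $\gamma=1/(d+1)$ makes all nonzero transition probabilities equal, as in Section 5 of [6].

We denote the infinite $d$-regular tree by $T$. Its nodes are labeled by the words over $d$ letters in which no letter occurs twice in a row. A ball of radius $j$ in $T$ has

$$b_j=\frac{dq^j-2}{d-2}<3q^j$$

nodes.

**The Learning Model.** The learner knows $P,l,k,\alpha$. It receives independent samples from $KP^l$, where $K$ has at most $k$ centers, each of weight greater than $\alpha$.

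**Definition 4** *$m(P,l,k,\alpha)$ is the least number of samples from which some algorithm outputs the set of centers with probability at least $2/3$, for every such $K$.*

**Condition Numbers.** Each row of a finite $\gamma$-lazy matrix $P$ has squared Euclidean length at most $\gamma^2+(1-\gamma)^2\le1-\gamma$. By Hadamard's determinant inequality, some eigenvalue has modulus at most $\sqrt{1-\gamma}$. Since 1 is also an eigenvalue, the condition number of $P^l$ is at least $(1-\gamma)^{-l/2}$. Thus the sample bound in Section 6.1 of [6] is exponential in $l$ for every lazy walk.

## 4 A LOWER BOUND FOR EVERY GRAPH

In this section the graph may be directed, and the walk need not be reversible.

**Theorem 5** *Let $P$ be a $\gamma$-lazy walk on a finite graph, or the standard walk on $T$. Suppose that from any node at most $k$ nodes can be reached within $j$ steps. Then for $\alpha\le1/(2k)$,*

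$$m(P,l,k,\alpha)\ \ge\ \frac{\gamma^{3j}}{5k}\binom{l+j}{j}.$$

The proof perturbs $K$ in a direction that the walk nearly erases.

**Lemma 6** *Let $u$ be any node and let $v=e_u(I-P)^j$. Then $vP^l$ vanishes wherever $P^{l+j}(u,\cdot)$ does, and*

$$\sum_y\frac{(vP^l)(y)^2}{P^{l+j}(u,y)}\le\frac{\gamma^{-j}}{M}.$$

**Proof.** Write $P=\gamma I+(1-\gamma)A$, where $A$ is stochastic. Generate a walk of length $l+j$ from $u$ by tossing an independent coin at each step to choose between $I$ and $A$. Let $\xi_i=(1-\gamma)/\gamma$ if step $i$ uses $I$, and let $\xi_i=-1$ otherwise. Then $\mathrm E\xi_i=0$ and $\mathrm E\xi_i^2=(1-\gamma)/\gamma\le1/\gamma$.

Weighting step $i$ by $\xi_i$ replaces its matrix $P$ by $(1-\gamma)(I-A)=I-P$. These matrices commute. Hence for every set $J$ of $j$ steps,

$$\mathrm E\Big[\mathbf 1\{X_{l+j}=y\}\prod_{i\in J}\xi_i\Big]=(vP^l)(y).$$

Let $\Xi$ be the average of the $M$ products $\prod_{i\in J}\xi_i$. They are orthogonal, so $\mathrm E\,\Xi^2\le\gamma^{-j}/M$. By Cauchy–Schwarz,

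$$(vP^l)(y)^2\le P^{l+j}(u,y)\cdot\mathrm E\big[\Xi^2\,\mathbf 1\{X_{l+j}=y\}\big].$$

Dividing and summing over $y$ proves the lemma. □

**Proof** (of Theorem 5)**.** We first choose $u$ so that $v=e_u(I-P)^j$ has $\|v\|_1\ge\gamma^j$. On a finite graph, the diagonal entries of $I-P$ are at least $\gamma$. By taking the trace, its spectral radius is at least $\gamma$. So some row of $(I-P)^j$ has $L_1$-norm at least $\gamma^j$. On $T$ any $u$ will do, since the nodes at distance $j$ contribute $(1-\gamma)^j$.

Let $R$ be the set of nodes reachable from $u$ within $j$ steps, and let $b=|R|\le k$. The vector $v$ is supported on $R$ and sums to zero. Let $x^*$ maximize $|v|$, so that $|v(x^*)|\ge\gamma^j/b$.

Put $a=1/(2b-1)$. Let $K_1$ give weight $a$ to $x^*$ and weight $2a$ to every other node of $R$. Let

$$K_0=K_1-\frac{a}{v(x^*)}\,v.$$

Then $K_0(x^*)=0$, and $K_0\ge a$ elsewhere on $R$. Since $a>1/(2k)\ge\alpha$, both distributions are admissible. They have different sets of centers, so the learner must distinguish them.

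We have $K_1\ge a\,e_uP^j$ entrywise, and therefore $K_1P^l\ge aP^{l+j}(u,\cdot)$. Lemma 6 and $ab\le1$ give

$$\chi^2(K_0P^l\,\|\,K_1P^l)\le\frac{(ab\gamma^{-j})^2}{a}\cdot\frac{\gamma^{-j}}{M}\le\frac{k\gamma^{-3j}}{M}.$$

The theorem follows from Fact 1. □

**Corollary 7** *Let $P$ be a $\gamma$-lazy walk along the edges of a finite undirected graph of maximum degree $d$, not counting self-loops. Let $k>d$ and $\alpha\le1/(2k)$, and let $j$ be the largest integer with $b_j\le k$. Then $j>\log_qk-3$ and $m(P,l,k,\alpha)\ge k^{-C}M$.*

**Proof.** Balls of radius $j$ have at most $b_j$ nodes, and $q^j\le k<3q^{j+1}$. Apply Theorem 5. □

For directed graphs of outdegree at most $d$, the same argument gives $j=\log_dk-O(1)$. Laziness cannot simply be dropped, since a walk on a directed cycle without self-loops loses no information.

## 5 HIDDEN CENTERS VIA EMPTY BRANCHES

In this section $P$ is the standard walk on $T$, and $j$ satisfies $k<(q-1)q^j$. The least such $j\ge1$ is at most $\log_qk+1$.

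**Algorithm.** Draw $n_0=\lceil(d/\alpha)\ln(6k/\delta)\rceil$ samples. The *candidates* are these samples, together with the nodes of degree at least three in the subtree that they span. Root $T$ at a node whose distance from every candidate exceeds $j+1$. Draw a second batch of samples.

Examine the candidates in order of decreasing depth, keeping the set $Z$ of those accepted so far. For a candidate $y$, let $x$ be its ancestor $j+1$ generations up. Choose $k+1$ descendants $y'$ of $x$ at the same depth as $y$. Estimate each difference $K(y)-K(y')$ from the second batch, using Fact 2 and the function given by Theorem 10 below. Accept $y$ if some estimate exceeds $\alpha/2$. Abort if more than $k$ nodes are accepted, and otherwise output $Z$.

**Theorem 8** *Let $k<(d-2)(d-1)^j$. For the standard walk on $T$, the algorithm outputs the set of centers with probability at least $1-\delta$ from*

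$$C^j\binom{l+j}{j}\,\alpha^{-2}\log\frac{2}{\alpha\delta}$$

*samples. The number of arithmetic operations is polynomial in this bound and the length of the labels.*

The estimators read information from parts of the tree that contain no center. For adjacent nodes $p,x$, the *branch* $T(p,x)$ at $p$ is the component containing $x$ after the edge $px$ is deleted.

**Definition 9** *Fix a finite set $S$ of nodes. The* breadth *of $T(p,x)$ is the number of nodes of $S\cap T(p,x)$ that do not lie on the path from $p$ to another node of $S$. A node $p$ is $r$-*light *if some branch at $p$ has breadth less than $q^r$.*

In particular, a node is 0-light exactly when some branch at it misses $S$.

**Theorem 10** *Let $S\subset T$ be finite, and let $\varphi\neq0$ be a finitely supported real function with $\|\varphi\|_1\le2$. Suppose every node in the support of $(I-P)^{j+1}\varphi$ is $j$-light. Then there is a real function $f$ on $T$ such that, for all $u\in S$,*

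$$\mathrm E_uf(X_l)=\varphi(u),\qquad \mathrm E_uf(X_l)^2\le C^jM\,(2/3)^{\mathrm{dist}(u,\,\mathrm{supp}\,\varphi)}.$$

To prove this, we expand the Green function of $T$. For complex $z$ near 1, put

$$\lambda(z)=\gamma+\mu\Big(qz+\frac1z\Big),\qquad g_z(x,y)=\frac{(qz)^{-\mathrm{dist}(x,y)}}{\mu\,(qz-(qz)^{-1})}.$$

On a function $\phi(n)$ of the distance $n$ from a fixed node, $P$ acts at $n\ge1$ by

$$\gamma\phi(n)+\mu\big(\phi(n-1)+q\phi(n+1)\big).$$

Both $z^n$ and $(qz)^{-n}$ are multiplied by $\lambda(z)$ under this rule. At $n=0$ we have $\lambda(z)-\gamma-\mu d/(qz)=\mu(qz-(qz)^{-1})$. Hence $(\lambda(z)I-P)g_z=I$.

Since $\lambda(1)=1$ and $\lambda'(1)=\sigma>0$, the equation $\lambda(z)=1-t$ has an analytic solution $z(t)$ near $t=0$ with $z(0)=1$. It is real for real $t$. Define real kernels $G_i$ by $g_{z(t)}=\sum_{i\ge0}G_it^i$. Comparing coefficients gives

$$(I-P)G_0=I,\qquad (I-P)G_i=G_{i-1}\quad(i\ge1).\tag{1}$$

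The first lemma estimates $G_i(x,\cdot)$ at a node $x$ with an empty branch. The second reduces other light nodes to this case.

**Lemma 11** *Let $B$ be a branch at $x$, and let $0\le i\le j$. There is a real function $F$ such that, for all $u\notin B$,*

$$\mathrm E_uF(X_l)=G_i(x,u),\qquad \mathrm E_uF(X_l)^2\le C^jM\,(2/3)^{\mathrm{dist}(x,u)}.$$

**Proof.** Writing $n=\mathrm{dist}(x,y)$, define

$$h_z(y)=g_z(x,y)+\mathbf 1_B(y)\,\frac{z^n-(qz)^{-n}}{\mu\,(z-(qz)^{-1})}.$$

The fraction equals 0 at $n=0$ and $1/\mu$ at $n=1$. So $\lambda(z)I-P$ maps the second term to $-e_x$, and it maps the first term to $e_x$. Thus $Ph_z=\lambda(z)h_z$.

Let $F(y)$ be the coefficient of $t^i$ in $(1-t)^{-l}h_{z(t)}(y)$. Then $P^lF(u)$ is the coefficient of $t^i$ in $h_{z(t)}(u)$. For $u\notin B$ this is $G_i(x,u)$.

We turn to the second moment. Fix a constant $\theta_0\le1/2$ such that, for $|t|\le\theta_0$, the function $z=z(t)$ is analytic and $s=|z|^2$ lies in $[0.9,1.1]$. The denominators in $h_z$ and $h_s$ are then bounded away from zero.

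On $B$ we have $|h_z(y)|\le C|z|^n$ and $h_s(y)\ge cs^n$. Off $B$ we have $|h_z(y)|\le C(q|z|)^{-n}$ and $h_s(y)\ge c(qs)^{-n}$. Therefore $|h_z|^2\le Ch_s$ everywhere. For $u\notin B$ it follows that

$$\mathrm E_u|h_z(X_l)|^2\le C\lambda(s)^lh_s(u)\le C\lambda(s)^l(2/3)^{\mathrm{dist}(x,u)}.$$

Both $\lambda(s)$ and $|\lambda(z)|^2=|1-t|^2$ equal $1+2\sigma\,\mathrm{Re}(z-1)+O(|t|^2)$. Their ratio is therefore at most $e^{C|t|^2}$.

Let $0<\theta\le\theta_0$. By Parseval's identity, $\theta^{2i}F(y)^2$ is at most the average of $|1-t|^{-2l}|h_{z(t)}(y)|^2$ over the circle $|t|=\theta$. Consequently,

$$\mathrm E_uF(X_l)^2\le C\theta^{-2i}e^{Cl\theta^2}(2/3)^{\mathrm{dist}(x,u)}.$$

Take $\theta=\theta_0\sqrt{j/(l+j)}$. Then $l\theta^2\le j$ and $\theta^{-2i}\le\theta_0^{-2j}M$. □

**Lemma 12** *Let $p$ be $r$-light, and let $i\ge r$. Then $G_i(p,\cdot)$ is a linear combination of at most $(d+1)^r$ functions $G_{i'}(x,\cdot)$, where $0\le i'\le i$ and $x$ is a 0-light node within distance $2r$ of $p$. The absolute values of the coefficients sum to at most $(4d)^r$.*

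**Proof.** We use induction on $r$. The case $r=0$ is trivial. Let $r\ge1$, let $T(p,x)$ have breadth less than $q^r$, and let $y_1,\dots,y_q$ be the neighbors of $x$ other than $p$.

The breadths of the branches $T(x,y_a)$ sum to less than $q^r$. One of them is therefore less than $q^{r-1}$, so $x$ is $(r-1)$-light. Each $T(x,y_a)$ also has breadth less than $q^r$, so the same argument shows that every $y_a$ is $(r-1)$-light.

Equation (1) at $x$ can be rearranged as

$$G_i(p,\cdot)=d\,G_i(x,\cdot)-\sum_{a=1}^qG_i(y_a,\cdot)-\mu^{-1}G_{i-1}(x,\cdot).$$

Since $i-1\ge r-1$, the induction hypothesis applies to all $d+1$ terms. Their nodes are within distance 2 of $p$, and $d+q+\mu^{-1}\le4d$. □

**Proof** (of Theorem 10)**.** Let $\psi=(I-P)^{j+1}\varphi$, so that $\|\psi\|_1\le2^{j+2}$. By (1) and the symmetry of $P$,

$$\varphi(u)=\sum_p\psi(p)G_j(p,u).$$

Apply Lemma 12 to each term. This writes $\varphi$ as a combination of functions $G_i(x,\cdot)$ with $i\le j$. Each $x$ is 0-light and lies within distance $3j+1$ of the support of $\varphi$. The coefficients have absolute sum at most $2^{j+2}(4d)^j$.

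For each $x$, choose a branch at $x$ that misses $S$. Replace $G_i(x,\cdot)$ by the corresponding function of Lemma 11, and call the resulting combination $f$. Its mean is correct by linearity. The second moment bound follows from Minkowski's inequality, with the factor $(3/2)^{3j+1}$ absorbed into $C^j$. □

**Proof** (of Theorem 8)**.** Fix a center $u$ and three branches at $u$. By symmetry, a sample equals $u$ or lies in a given one of these branches with probability at least $\alpha/d$. If this happens for each of the three, then $u$ is a candidate. So all centers are candidates, except with probability $3ke^{-n_0\alpha/d}\le\delta/2$. There are at most $2n_0$ candidates.

Suppose that all centers are candidates and that all decisions before $y$ were correct. Let $S$ consist of $Z$ and all nodes of depth at most that of $y$. Then $|Z|\le k$, and $S$ contains every center.

We check the hypothesis of Theorem 10 for $\varphi=e_y-e_{y'}$. The entries of $(I-P)^{j+1}$ depend only on distance. A node that is not a proper descendant of $x$ is equidistant from $y$ and $y'$. Hence $(I-P)^{j+1}\varphi$ is supported on proper descendants of $x$.

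Let $p$ be such a descendant, and consider the $q$ branches from $p$ to its children. A node counted in their breadths either belongs to $Z$ or has the depth of $y$. At most $q^j$ descendants of $p$ have that depth. The breadths therefore sum to at most $k+q^j<q^{j+1}$, and $p$ is $j$-light.

Theorem 10 now gives a function whose mean under $KP^l$ is $K(y)-K(y')$ and whose second moment is at most $C^jM$. (If $y'=y$, use the zero function.) There are $q^{j+1}\ge k+1$ nodes available as $y'$, and at least one of the $k+1$ chosen is not a center. Thus

$$K(y)=\max_{y'}\big(K(y)-K(y')\big).$$

If all estimates are within $\alpha/2$, the decision on $y$ is correct.

Given the first batch, consider the run in which every decision is correct. It uses at most $2n_0(k+1)$ functions, none of which depends on the second batch. By Fact 2 and a union bound, the stated number of samples makes all their estimates accurate with probability $1-\delta/2$. In that case the actual run coincides with this one, by induction.

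Each $f$ has $C^j$ terms. Breadths are computed from $Z$ and the depths. A term is evaluated by finding a distance, testing membership in a branch, and doing power series arithmetic to order $j$. This gives the running time. □

The result transfers to finite graphs of large girth. Such graphs exist with $d^{O(kl)}$ nodes [5], so their labels have $O(kl)$ bits.

**Corollary 13** *The sample bound of Theorem 8 holds for the standard walk on every $d$-regular graph of girth greater than $(6l+1)k$.*

**Proof.** With probability $1-\delta/2$, a preliminary batch of $O(\alpha^{-1}\log(2k/\delta))$ samples includes one from each center. Let $U$ be the set of nodes within distance $2l$ of this batch. Then $U$ contains every node within distance $l$ of a center, and every node of $U$ is within distance $3l$ of a center.

The nodes within distance $3l$ of the centers are spanned by at most $k$ disjoint breadth-first trees of depth at most $3l$. If these nodes induced a cycle, contracting the trees would leave a cycle through at most $k$ of them, possibly a loop or a double edge. The graph would then have a cycle of length at most $(6l+1)k$.

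So $U$ induces a forest, which the learner embeds in $T$. The images of later samples are distributed exactly as in an instance on $T$ with the same weights. □

**Corollary 14** *Fix $j,k,\alpha$ with $b_j\le k<(d-2)(d-1)^j$ and $\alpha\le1/(2k)$. For the standard walk on $T$, $m(P,l,k,\alpha)=\Theta(l^j)$ as $l\to\infty$. If $d\ge4$, this range of $k$ is nonempty for every $j$.*

**Proof.** Combine Theorems 5 and 8. For $d\ge4$ we have $b_j<dq^j/(d-2)\le(d-2)q^j$. □

## 6 HIDDEN CENTERS ON RANDOM REGULAR GRAPHS

In this section $G$ is a uniformly random $d$-regular graph on $N$ nodes, $P$ is its standard walk, and $L=\log_qN$. The walk without self-loops mixes at time $(1+o(1))\frac{d}{d-2}L$ [10]. Allowing for the self-loops, the corresponding time for $P$ is $L/\sigma$. We fix $0<\eta<1$, and constants may now also depend on $\eta$.

**Theorem 15** *There are constants $c,C$ such that, with probability $1-o(1)$, the graph $G$ has the following property. For all $l\le(1-\eta)L/\sigma$, all $j\le c\log N$, all $k<q^j/2$ and all $\alpha$,*

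$$m(P,l,k,\alpha)\le C^j\binom{l+j}{j}\,\alpha^{-2}\log^{11}N.$$

We transfer the estimators of Theorem 10 from the universal cover of $G$. This needs two properties of the graph. The first is Lemma 2.1 of [10]. Put $r_1=\lfloor(1-\eta/2)L\rfloor$.

**Lemma 16** *With probability $1-o(1)$:*

*(a) every ball of radius $\lfloor L/5\rfloor$ induces a subgraph with at most one cycle;*

*(b) any two nodes, possibly equal, are joined by at most $\Lambda=C\log^5N$ nonbacktracking walks of length at most $r_1$.*

**Proof.** We may use the configuration model, which gives a simple graph with probability bounded away from zero [2]. Fix $u,u'$ and a radius $R\le L/2$. In breadth-first order, expose all edges at nodes within distance $R$ of $u$ or $u'$. There are at most $n=O(q^R)$ exposures, and each hits a previously discovered node with probability $O(n/N)$. So the exposed graph has cycle rank at least $t$ with probability at most $(Cn^2/N)^t$.

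For $u=u'$, $R=\lfloor L/5\rfloor$ and $t=2$, this is $O(N^{-6/5})$. A union bound gives (a).

For $R=\lceil r_1/2\rceil$ and $t=\lceil6/\eta\rceil$, it is $O(N^{-3})$. We may thus assume that, for every pair, the union of the walks in (b) has cycle rank less than $t$.

Add these walks one at a time. After the first, any walk that adds an edge increases the cycle rank, because a nonbacktracking walk cannot enter a pendant tree and return. So the union has $O(L)$ nodes.

For large $N$, each walk splits into at most five pieces of length at most $\lfloor L/5\rfloor$, at positions determined by its length. There are $O(L^5)$ choices for the length and the intermediate nodes. By (a), there are at most three choices for a piece with given ends and length: it avoids the edges of the cycle, or it follows the cycle in one of two directions. This proves (b). □

**Lemma 17** *Let $N$ be large, let $G$ satisfy (a) and (b), and let $l,j$ be as in Theorem 15. For every set $S$ of fewer than $q^j$ nodes and every $o\in S$, there is a function $f_{S,o}$ on $G$ such that, for all $u\in S$,*

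$$\mathrm E_uf_{S,o}(X_l)=e_o(u),\qquad \mathrm E_uf_{S,o}(X_l)^2\le C^jM\Lambda^2.$$

**Proof.** Let $\pi:T\to G$ be a covering map, and choose $\tilde o$ with $\pi(\tilde o)=o$. Write $|w|=\mathrm{dist}(\tilde o,w)$ and $\rho=\lfloor\eta L/5\rfloor$. Define

$$\tilde S=\{w:\pi(w)\in S,\ |w|\le\rho\},\qquad W=\{w:|w|\le\sigma l+\rho/2\}.$$

Both sets lie within distance $r_1$ of $\tilde o$. By (b), each node of $G$ has at most $\Lambda$ lifts within that distance. Also $|W|\le3N^{1-0.9\eta}$.

*An estimator on the tree.* Take $c$ small enough that $j+1<\rho$, and let $|p|\le j+1$. The ball of radius $\rho$ about $o$ has at most one cycle, and $\pi(p)$ has degree $d\ge3$ in it. So some edge at $\pi(p)$ is a bridge of this ball whose far side is a tree.

In the corresponding branch at $p$, the map $\pi$ is one-to-one on nodes with $|w|\le\rho$. That branch contains at most $|S|<q^j$ nodes of $\tilde S$, so $p$ is $j$-light with respect to $\tilde S$. Theorem 10 gives a function $f$ with

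$$\mathrm E_wf(X_l)=e_{\tilde o}(w),\qquad \mathrm E_wf(X_l)^2\le Q\,(2/3)^{|w|}\qquad(w\in\tilde S),\tag{2}$$

where $Q=C^jM\ge1$.

*Distant lifts rarely reach $W$.* The process $|X_t|$ has drift $\sigma$ except at $\tilde o$. The number of visits to $\tilde o$ has a geometric tail, since the walk is transient. As $l=O(L)$ and $\rho=\Theta(L)$, Azuma's inequality gives a constant $c_1>0$ such that, for every $w$,

$$\Pr\nolimits_w\Big[\big|\,|X_l|-|w|-\sigma l\,\big|>\rho/4\Big]\le N^{-c_1}.\tag{3}$$

Fix a node $u$ of $G$. By (3), each of its at most $\Lambda$ lifts with $\rho<|w|\le r_1$ satisfies $\Pr_w[X_l\in W]\le N^{-c_1}$.

At depth $r>r_1$, the node $u$ has at most $2\Lambda q^{r-r_1}$ lifts: choose the first $r-r_1$ steps freely and apply (b) to the rest. The probability $\Pr_w[X_l\in W]$ is the same for all nodes $w$ of depth $r$. These probabilities sum to at most $|W|$ because $P$ is symmetric, so each is at most $|W|q^{-r}$. They vanish for $r>r_1+l$. Therefore

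$$\sum_{\pi(w)=u,\ |w|>\rho}\Pr\nolimits_w[X_l\in W]\ \le\ \Lambda N^{-c_1}+2\Lambda l\,|W|q^{-r_1}\ \le\ N^{-5\zeta}\tag{4}$$

for a constant $\zeta>0$ independent of $j$ and $l$.

Decrease $\zeta$ so that $N^{-c_1}$ and $(2/3)^{\rho/4}$ are also at most $N^{-5\zeta}$. Then choose $c$ small enough that $Q\le N^\zeta$ and $q^j\le N^{\zeta/2}$. This is possible because $M\le e^j(1+l/j)^j$ and $l=O(\log N)$.

*Truncation.* Let $f'$ equal $f$ at nodes of $W$ where $|f|\le N^{2\zeta}$, and let it be 0 elsewhere. For $w\in\tilde S$,

$$|\mathrm E_w(f-f')(X_l)|\le QN^{-2\zeta}+\Big(\mathrm E_wf(X_l)^2\cdot\Pr\nolimits_w[X_l\notin W]\Big)^{1/2}\le2N^{-\zeta}.\tag{5}$$

The product under the root is at most $N^{-4\zeta}$. This follows from (3) when $|w|\le\rho/4$, and from the decay in (2) otherwise.

*Projection to $G$.* Put $\bar f_o(y)=\sum_{\pi(w)=y}f'(w)$. Summing over fibers commutes with $P$, so

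$$\mathrm E_u\bar f_o(X_l)=\sum_{\pi(w)=u}\mathrm E_wf'(X_l).$$

Let $u\in S$. By (2), (4) and (5),

$$|\mathrm E_u\bar f_o(X_l)-e_o(u)|\le2\Lambda N^{-\zeta}+N^{-3\zeta}\le\frac1{2|S|}.$$

By Cauchy–Schwarz, $\bar f_o(y)^2\le\Lambda\sum_{\pi(w)=y}f'(w)^2$. Applying the fiber identity to $f'^2$, and using (2) and (4), we get

$$\mathrm E_u\bar f_o(X_l)^2\le\Lambda(\Lambda Q+N^{-\zeta})\le2\Lambda^2Q.$$

*Removing the bias.* Carry out this construction for every $o\in S$, and let $H(o,u)=\mathrm E_u\bar f_o(X_l)$. The absolute row sums of $H-I$ are at most $1/2$, so those of $H^{-1}$ are at most 2. The functions

$$f_{S,o}=\sum_{o'\in S}H^{-1}(o,o')\,\bar f_{o'}$$

have the required means, and their second moments are at most $8\Lambda^2Q$. □

**Proof** (of Theorem 15)**.** For every set $S$ of at most $2k$ nodes and every $o\in S$, estimate the mean of $f_{S,o}$ from one common sample. Let $A(S)$ be the set of $o\in S$ whose estimate exceeds $\alpha/2$.

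Let $S^*$ be the set of centers. Whenever $S\supseteq S^*$, the mean of $f_{S,o}$ is $K(o)$ and its second moment is at most $C^jM\Lambda^2$. There are $N^{O(k)}$ pairs $(S,o)$. By Fact 2 and a union bound,

$$O\big(C^jM\Lambda^2\alpha^{-2}\,k\log N\big)$$

samples ensure, with probability at least $2/3$, that $A(S)=S^*$ for all such $S\supseteq S^*$. Since $k<q^j$, this is within the stated bound.

The learner outputs any set $Z$ of at most $k$ nodes such that $A(S)=Z$ for every $S\supseteq Z$ with $|S|\le2k$. The set $S^*$ qualifies. Any $Z$ that qualifies satisfies $Z=A(Z\cup S^*)=S^*$. □
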